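\documentclass{elsart}
\usepackage{amssymb,amsmath}
\begin{document}
\newcommand{\dee}{\,\mbox{d}}
\newcommand{\ub}{\bar{u}}
\newcommand{\vb}{\bar{v}}

\begin{frontmatter}
\title{Likelihood Ratio Dependence of Copulas from Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Baker (2014) showed that the copula obtained by pairing order
statistics is likelihood ratio dependent (LRD). A simpler proof is
given here: on the log-odds scale, the mixed derivative of the log
density is a variance. The same calculation shows that the Bessel
function copula is LRD. Baker deduced this from the assertion that
all mixtures of the order-statistic copulas are LRD. That assertion is
shown to be false, although the mixtures do keep the weaker properties
of regression and quadrant dependence.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A modeler who chooses a copula needs to know what kind of dependence
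it imposes. Among the usual notions of positive dependence, likelihood
ratio dependence (Lehmann \cite{lehmann}) is the most demanding. Baker
\cite{baker14} established it for a copula built from order
statistics, and singled it out as probably the most significant
property found. This note gives a shorter route to that result.

We begin by recalling the construction, which is due to Baker
\cite{baker08}. Two independent samples of size $n$ are drawn from the
uniform distribution on $[0,1]$ and sorted. A rank is chosen uniformly
at random, and $U, V$ are the values having that rank in the two
samples. Write $m=n-1$, $\ub=1-u$ and $\vb=1-v$ throughout. The order
statistic of rank $k+1$ has pdf $n\binom{m}{k}u^k\ub^{m-k}$, so that
$(U,V)$ has pdf
\begin{equation}
c_n(u,v)=n\sum_{k=0}^m\binom{m}{k}^2(uv)^k(\ub\vb)^{m-k}.
\label{eq:cn}
\end{equation}
This defines the `copula of order $n$', with $n=1$ giving
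independence. Choosing the order at random with probabilities $w_n$
gives the mixture
\begin{equation}
c(u,v)=\sum_{n\ge1}w_nc_n(u,v),
\label{eq:mix}
\end{equation}
of which the simplest case is the `mixture copula of order $n$',
\begin{equation}
c(u,v)=1-q+qc_n(u,v),\qquad 0\le q\le1.
\label{eq:plus}
\end{equation}

A copula with pdf $c$ is LRD if
\begin{equation}
c(u_1,v_1)c(u_2,v_2)\ge c(u_1,v_2)c(u_2,v_1)
\label{eq:lrd}
\end{equation}
whenever $0\le u_1<u_2\le1$ and $0\le v_1<v_2\le1$. It is strictly LRD
if the inequality is always strict. Baker \cite[section 2.1]{baker14}
proved the strict inequality for (\ref{eq:cn}), asserted that the
property passes to mixtures, and later inferred it for one particular
mixture, the Bessel function copula.

The proof in \cite{baker14} multiplies out both sides of
(\ref{eq:lrd}) to obtain a double sum over pairs of ranks, combines
the $(i,j)$ and $(j,i)$ terms, and factorizes each combination. The
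property, under its other name of total positivity of order 2, was
also obtained by Dou, Kuriki and Lin \cite{dkl}, as reported in
\cite{dklr}. Dou, Kuriki, Lin and Richards \cite{dklr} extended it to
determinants of every order, using the Binet-Cauchy formula and the
signs of the minors of the Bernstein basis. For determinants of order
2, that formula is again Baker's double sum.

The proof below forms no product of sums. Its ingredients are
classical. They are the log-convexity in $z$ of $\sum a_ke^{kz}$ when
$a_k\ge0$ (see e.g.\ Niculescu \cite{nic}), and the link between
log-convexity and total positivity for functions of $s+t$ (Karlin
\cite{karlin}). Both are derived where they are needed. That
(\ref{eq:cn}) reduces to a function of the product of the two odds is
visible in Baker's hypergeometric formula
\cite[section 2.4]{baker14}, and the odds also appear in
\cite[Remark 1]{dklr}. What is added here is the observation that this
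reduction makes the expansion unnecessary, together with a corrected
account of the mixtures.

\section{Properties of the bivariate copula}
\subsection{Dependence Ordering}\label{sec:main}
We prove that \emph{the copula of order $n$ is strictly LRD for every
$n\ge2$.}

For $0<u,v<1$, let $s=\log(u/\ub)$ and $t=\log(v/\vb)$ be the
log-odds. With $a_k=\binom{m}{k}^2$, equation (\ref{eq:cn}) reads
\begin{equation}
c_n(u,v)=n\,\ub^m\,\vb^m\,e^{\psi(s+t)},\qquad\text{where}\quad
\psi(z)=\log\sum_k a_ke^{kz}.
\label{eq:psi}
\end{equation}
The numbers $p_k=a_ke^{kz-\psi(z)}$ are probabilities summing to one,
and differentiating twice gives
\begin{equation}
\psi''(z)=\sum_k k^2p_k-\Bigl(\sum_k kp_k\Bigr)^2>0,
\label{eq:var}
\end{equation}
this being the variance of a distribution on at least two points. The
factors $n$, $\ub^m$ and $\vb^m$ cancel from the ratio of the two
sides of (\ref{eq:lrd}). Since $s_1<s_2$ and $t_1<t_2$, we are left
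with
\begin{equation}
\frac{c_n(u_1,v_1)c_n(u_2,v_2)}{c_n(u_1,v_2)c_n(u_2,v_1)}
=\exp\int_{s_1}^{s_2}\!\!\int_{t_1}^{t_2}\psi''(s+t)\dee t\dee s>1,
\label{eq:ratio}
\end{equation}
which is the result.

Points on the edges of the square are covered by taking limits. The
numerator in (\ref{eq:ratio}) stays positive there, by the terms $k=0$
and $k=m$ of (\ref{eq:cn}), and the integral only increases as the
rectangle grows, so the inequality stays strict.

\subsection{Miscellaneous remarks}
Three points can be read off from the proof. First, with marginal
distribution functions $F,G$ and pdfs $f,g$, the joint pdf is
$h(x,y)=c_n(F(x),G(y))f(x)g(y)$. Hence
$h(x_1,y_1)h(x_2,y_2)\ge h(x_1,y_2)h(x_2,y_1)$ for $x_1<x_2$ and
$y_1<y_2$, which is the form used in \cite{baker14}. Equality occurs
only where it must, namely when $F(x_1)=F(x_2)$, or $G(y_1)=G(y_2)$,
or one of the four marginal pdf values is zero.

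Next, at $z=s+t$ the number $p_k$ is the conditional probability that
the chosen rank $R$ was $k+1$, given the observed pair. The local
dependence function of Holland and Wang \cite{hw} is therefore
\[
\frac{\partial^2\log c_n(u,v)}{\partial u\,\partial v}
=\frac{\mbox{var}(R\mid U=u,V=v)}{u\ub\,v\vb}.
\]

Lastly, the values of the $a_k$ played no part. The inequality
(\ref{eq:var}) holds for any $a_k\ge0$ of which at least two are
positive. The sum may be infinite if it converges for all $z$, because
a power series can be differentiated term by term.

\section{Further Bivariate models}
We now turn to the mixtures. Since (\ref{eq:lrd}) is not linear in
$c$, they need not inherit it, and it turns out that some do and some
do not.

\subsection{Mixture models}
The position for (\ref{eq:plus}) is that \emph{for $0<q<1$, the
mixture copula of order $n$ is LRD if and only if $n\le2$.}

The case $n=1$ is independence. For $n=2$ the pdf is
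$1+q(1-2u)(1-2v)$, that of the Farlie-Gumbel-Morgenstern copula, and
the left side of (\ref{eq:lrd}) exceeds the right by
$4q(u_2-u_1)(v_2-v_1)$.

For $n\ge3$, take $u_1=0$, $u_2=\epsilon$, $v_1=1-\epsilon$, $v_2=1$.
From (\ref{eq:cn}) we have $c_n(0,1)=0$ and
\[
c_n(0,1-\epsilon)=c_n(\epsilon,1)=n\epsilon^m,\qquad
c_n(\epsilon,1-\epsilon)=n\binom{2m}{m}\epsilon^m(1-\epsilon)^m.
\]
For the pdf (\ref{eq:plus}), the left side of (\ref{eq:lrd}) minus the
right is then
\[
nq(1-q)\Bigl\{2-\binom{2m}{m}\Bigr\}\epsilon^m+O(\epsilon^{m+1}).
\]
As $m\ge2$, this is negative for small $\epsilon$. For example, with
$n=3$, $q=1/2$ and $\epsilon=1/4$, the left side is $361/1024$ and the
right side is $418/1024$. By continuity the failure persists on an
open set of interior points $(u_1,u_2,v_1,v_2)$, so it cannot be
removed by altering the pdf on a null set.

The assertion about mixtures in \cite{baker14} is thus incorrect. The
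quadrant dependence deduced from it there can however be saved:
\emph{every mixture (\ref{eq:mix}) with $w_1<1$ is positively
regression dependent, and its copula satisfies $C(u,v)>uv$ for
$0<u,v<1$.}

To see this, fix $0<v<1$ and let
$P_n(u)=\int_0^vc_n(u,y)\dee y$, the probability that $V\le v$ given
$U=u$. Following Lehmann \cite{lehmann}, integrate the strict form of
(\ref{eq:lrd}) over $v_1<v<v_2$. For $n\ge2$ this gives
\[
P_n(u_1)\{1-P_n(u_2)\}>\{1-P_n(u_1)\}P_n(u_2),
\]
that is, $P_n(u_1)>P_n(u_2)$. Since $P_1$ is constant,
$\partial C/\partial u=\sum w_nP_n(u)$ is strictly decreasing, which
is positive regression dependence. Thus $C$ is strictly concave in
$u$, with $C(0,v)=0$ and $C(1,v)=v$, and so exceeds $uv$.

\subsection{The Bessel Function Copula}
Baker's Bessel function copula is the mixture with weights
$w_n\propto\theta^{n-1}/\{(n-1)!\,n!\}$, where $\theta>0$. Although
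the reason given in \cite{baker14} fails, it is true that \emph{the
Bessel function copula is strictly LRD.}

Equation (\ref{eq:cn}) can be written
\[
c_n(u,v)=(n-1)!\,n!\sum_{j+k=n-1}
\frac{(uv)^k}{k!^2}\,\frac{(\ub\vb)^j}{j!^2}.
\]
Now let $\psi$ be as in (\ref{eq:psi}), but with $a_k=\theta^k/k!^2$
for all $k\ge0$. Summing over $n$ gives
\begin{equation}
c(u,v)\propto e^{\psi(y)+\psi(z)},\qquad
y=\log u+\log v,\quad z=\log\ub+\log\vb,
\label{eq:bess}
\end{equation}
which is Baker's product
$I_0(2\sqrt{\theta uv})\,I_0(2\sqrt{\theta\ub\vb})$. By (\ref{eq:var}),
\[
\frac{\partial^2\log c}{\partial u\,\partial v}
=\frac{\psi''(y)}{uv}+\frac{\psi''(z)}{\ub\vb}>0,
\]
and integration over a rectangle finishes the proof as in section
\ref{sec:main}.

The second Bessel copula in \cite{baker14}, with weights
$w_n\propto\theta^{n-1}/(n-1)!^2$, is \emph{also strictly LRD}. Each
term of the sum gains a factor $n=1+k+j$, so that up to a constant
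$\log c$ equals
\[
\Psi(y,z)=\log\sum_{j,k}(1+k+j)a_ka_je^{ky+jz}
=\psi(y)+\psi(z)+\log\{1+\psi'(y)+\psi'(z)\}.
\]
Applying (\ref{eq:var}) to the first form, one variable at a time,
gives $\Psi_{yy}>0$ and $\Psi_{zz}>0$. The second form gives
$\Psi_{yz}=-\psi''(y)\psi''(z)/\{1+\psi'(y)+\psi'(z)\}^2<0$. Hence
\[
\frac{\partial^2\log c}{\partial u\,\partial v}
=\frac{\Psi_{yy}}{uv}+\frac{\Psi_{zz}}{\ub\vb}
-\Psi_{yz}\Bigl(\frac{1}{u\vb}+\frac{1}{\ub v}\Bigr)>0,
\]
and we integrate as before.

\section{Conclusions}
The strict LRD property of the copula of order $n$ has been reduced to
the positivity of one variance, by equations
(\ref{eq:psi})--(\ref{eq:ratio}). The double sum, the pairing of its
terms and their factorization all disappear, and no result on total
positivity is assumed. The argument is specific to determinants of
order 2, and does not give the higher-order results of \cite{dklr}.

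The same variance shows that both Bessel function copulas are strictly
LRD. The wider claim that all mixtures are LRD is false, failing for
the mixture copula whenever $n\ge3$ and $0<q<1$, but regression and
quadrant dependence hold for every mixture. A description of all the
weights $w_n$ that give an LRD copula has not been attempted.

\end{document}
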